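\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Eigenvalue Bounds for Quasi-Newton Methods in Decentralized Learning: A Sum-of-Squares Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu, So, and Ling introduced two quasi-Newton methods for decentralized learning, damped regularized limited-memory DFP (Davidon-Fletcher-Powell) and damped limited-memory BFGS (Broyden-Fletcher-Goldfarb-Shanno). Their main theorems confine the eigenvalues of the resulting Hessian inverse approximations to explicit positive intervals. We give a simpler proof of both theorems, with the same constants. The usual argument follows two matrix recursions for each method, one for the approximation and one for its inverse. We replace all four by one sum of squares, defined on paths of vectors. The quadratic form of the DFP matrix is the minimum of this sum, and that of the BFGS matrix is its value on one particular path. The bounds then follow from the triangle and Cauchy-Schwarz inequalities, without inverting any update.
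\end{abstract}

\begin{IEEEkeywords}
decentralized optimization, limited-memory DFP, limited-memory BFGS, damping, eigenvalue bounds
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
When training data are too large or too sensitive to be gathered in one place, the machines that hold them can learn a common model by exchanging messages with their neighbors. On a connected undirected network of $n$ nodes, the task is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^d}\ \frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ averages the sample costs stored at node $i$. In the framework of Zhang, Liu, So, and Ling \cite{part1}, node $i$ iterates
\begin{equation}\label{eq:framework}
x_i^{k+1}=\sum_{j=1}^n w_{ij}x_j^k-\alpha H_i^kg_i^k .
\end{equation}
The $w_{ij}$ are mixing weights, $\alpha$ is a step size, $g_i^k$ tracks the network average of variance-reduced stochastic gradients, and $H_i^k$ approximates the Hessian inverse. The linear convergence theorem of \cite{part1} asks the following of these matrices.

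\begin{assumption}\label{asm}
For some $0<M_1\le M_2<\infty$, the inequalities $M_1I_d\preceq H_i^k\preceq M_2I_d$ hold at every node $i$ and time $k$.
\end{assumption}

The companion paper \cite{part2} builds $H_i^k$ by limited-memory DFP or BFGS updates. Its main results \cite[Theorems 1 and 2]{part2} verify Assumption~\ref{asm} with constants that depend neither on $d$ nor on the noise in $g_i^k$. These two theorems are our subject.

Earlier proofs of such bounds mostly concern BFGS and take one of three routes. The first estimates a trace and a determinant \cite{liu1989,moritz2016}. Its constants depend on $d$, unless the argument is restricted to the span of the stored vectors, as in \cite{li2026}. The second analyzes the spectrum of one update of a multiple of the identity and then iterates \cite{lotfi2020}. The third, which is the simplest we know, bounds the spectral norm along the update and then along the inverse update supplied by the Sherman-Morrison-Woodbury formula. Bounds of this kind appear in \cite[Lemma 1]{gower2016}, \cite[Section 3]{wang2017}, \cite[Lemma 4.1]{mannel2024}, and recently \cite[Proposition 6.1]{zhao2026}. The work \cite{part2} takes the third route for both of its methods. For DFP, the regularization $\rho I_d$ adds a complication, since the inversion formula applies to $H-\rho I_d$ rather than to $H$.

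In this paper, we fix a vector $z$ and write $z^TH_i^kz$ as a sum of squares along a path ending at $z$. One sum serves both methods and yields both the upper and the lower bounds. This removes the two inversion formulas, the four recursions for matrix norms, and the separate proof that the BFGS matrices are positive definite. The regularization only adds more squares to the sum. No outside result on quasi-Newton methods is used.

The identities behind the sum are classical. For a single update, they underlie the usual proofs that DFP and BFGS preserve positive definiteness; see \cite{fletcher1963}, \cite[Section 6.1]{nocedal2006}, and the proof of \cite[Lemma 4.1]{mannel2024}. The unrolled BFGS formula is due to Nocedal \cite{nocedal1980}, and a product form covering the Broyden class is used in \cite{vlcek2009}. Unrolling DFP into a minimization is the standard dynamic programming argument for a Riccati recursion, and the link between quasi-Newton updates and Kalman filtering is also old \cite{mitter1979}. Our contribution is to read all four quantitative bounds directly from these identities.

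\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $I_d$ for the identity matrix. The symbols $\preceq$ and $\succ$ refer to the semidefinite order. The parameters of the methods are $0<\beta\le\mathcal{B}$, $\tilde L>0$, $\epsilon\ge0$, $\rho\ge0$, and an integer memory size $M\ge1$. Throughout,
\begin{equation}\label{eq:constants}
a=4(\mathcal{B}+\epsilon),\qquad
\omega=a\Big(\tilde L+\frac1{\beta+\epsilon}\Big).
\end{equation}
Every argument concerns one node, so the index $i$ is dropped except in the theorems.

\section{Hessian Inverse Approximation by Damped Regularized Limited-memory DFP}\label{sec:dfp}
We recall the first method of \cite{part2}, introduce the sum of squares, and deduce the eigenvalue bounds.

\subsection{The DFP Construction}
At each time $p$, the node forms
\[
s^p=x^{p+1}-x^p,\quad y^p=g^{p+1}-g^p,\quad \hat s^p=s^p-\rho y^p .
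\]
We assume only that $\hat s^p\ne0$, without which the method is undefined. The vector $y^p$ is damped by a variant of Powell's rule \cite{powell1978,wang2017}. Suppressing $p$, put $C=(D+\epsilon I_d)^{-1}$ and $\sigma=\hat s^TC\hat s$, and define
\begin{align}
\hat y&=\theta y+(1-\theta)C\hat s,\quad
\theta=\min\Big\{\tilde\theta,\frac{\tilde L\|\hat s\|}{\|y\|}\Big\},\label{eq:damp}\\
\tilde\theta&=
\begin{cases}
\dfrac{0.75\,\sigma}{\sigma-\hat s^Ty},&\text{if }\hat s^Ty\le0.25\,\sigma,\\[1ex]
1,&\text{otherwise,}
\end{cases}\label{eq:theta}
\end{align}
with $\theta=\tilde\theta$ if $y=0$. In \cite{part2}, the reference matrix $D$ is an initial approximation of the form \eqref{eq:init} below. We allow any symmetric $D$ with $\beta I_d\preceq D\preceq\mathcal{B}I_d$, possibly a different one for each pair.

At time $k\ge0$, let $m=\min\{k+1,M\}$, and list the $m$ latest pairs as $(\hat s_t,\hat y_t)=(\hat s^{k-m+t},\hat y^{k-m+t})$ for $t=1,\ldots,m$. Starting from
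\begin{equation}\label{eq:init}
\begin{split}
H^{(0)}&=hI_d,\\
h&=\min\Big\{\max\Big\{\frac{\|s^k\|^2}{(s^k)^Ty^k}+\rho,\beta\Big\},\mathcal{B}\Big\},
\end{split}
\end{equation}
the node computes
\begin{equation}\label{eq:dfp}
\begin{split}
H^{(t)}={}&H^{(t-1)}-\frac{H^{(t-1)}\hat y_t\hat y_t^TH^{(t-1)}}{\hat y_t^TH^{(t-1)}\hat y_t}\\
&+\frac{\hat s_t\hat s_t^T}{\hat s_t^T\hat y_t}+\rho I_d
\end{split}
\end{equation}
for $t=1,\ldots,m$, and outputs $H^{k+1}=H^{(m)}$. The only property of $h$ that we use is $\beta\le h\le\mathcal{B}$.

\subsection{Eigenvalue Bounds for the DFP Matrices}
The first lemma records the effect of damping.

\begin{lemma}\label{lem:damp}
Every damped pair has $\hat s^T\hat y>0$. The rescaled vectors $u=\hat s/\sqrt{\hat s^T\hat y}$ and $v=\hat y/\sqrt{\hat s^T\hat y}$ satisfy
\[
u^Tv=1,\qquad \|u\|\le\sqrt a,\qquad \|v\|\le\omega/\sqrt a .
\]
\end{lemma}
\begin{proof}
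We have $0<\theta\le\tilde\theta\le1$. As a function of $\theta$, the product $\hat s^T\hat y$ is affine. It equals $\sigma$ at $0$ and, by \eqref{eq:theta}, is at least $\sigma/4$ at $\tilde\theta$. Hence $\hat s^T\hat y\ge\sigma/4\ge\|\hat s\|^2/a>0$, which bounds $\|u\|$. By \eqref{eq:damp},
\[
\|\hat y\|\le\tilde L\|\hat s\|+\|C\hat s\|\le(\omega/a)\|\hat s\|,
\]
so $\|v\|\le(\omega/a)\|u\|\le\omega/\sqrt a$.
\end{proof}

Let $(u_t,v_t)$ be the rescaled $t$-th pair, and put $P_t=I_d-v_tu_t^T$. By Lemma~\ref{lem:damp},
\begin{equation}\label{eq:P}
P_tv_t=0,\qquad \|P_t\|_2\le1+\omega .
\end{equation}
A \emph{path to $z$} is a sequence $z_0,\ldots,z_m$ in $\mathbb{R}^d$ such that $z_m=z$ and each step $z_t-z_{t-1}$ is a multiple of $v_t$. Its \emph{cost} is
\begin{equation}\label{eq:cost}
E=h\|z_0\|^2+\sum_{t=1}^m\Big((u_t^Tz_t)^2+\rho\|z_t\|^2\Big).
\end{equation}

\begin{lemma}\label{lem:dfp}
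The updates \eqref{eq:dfp} are well defined, and $z^TH^{(m)}z$ is the least cost of a path to $z$.
\end{lemma}
\begin{proof}
If $H^{(t-1)}\succ0$, then \eqref{eq:dfp} is defined, and minimizing a quadratic in one variable shows that
\begin{equation}\label{eq:step}
\begin{split}
z^TH^{(t)}z={}&\min_{\eta\in\mathbb{R}}\,(z-\eta v_t)^TH^{(t-1)}(z-\eta v_t)\\
&+(u_t^Tz)^2+\rho\|z\|^2 .
\end{split}
\end{equation}
The right side is nonnegative, and vanishes only if $z=\eta v_t$ with $\eta=u_t^Tz=0$. Thus $H^{(t)}\succ0$, and \eqref{eq:step} holds for every $t$ by induction. Applying it for $t=m,\ldots,1$ gives the claim.
\end{proof}

We can now prove \cite[Theorem 1]{part2}.

\begin{theorem}\label{thm:dfp}
Every matrix $H_i^k$ output by the damped regularized limited-memory DFP satisfies $M_1I_d\preceq H_i^k\preceq M_2I_d$, where
\begin{align*}
M_1&=\rho+(1+\omega)^{-2M}\Big(\frac1\beta+\frac1{4(\mathcal{B}+\epsilon)}\Big)^{-1},\\
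M_2&=\mathcal{B}+M(4\mathcal{B}+4\epsilon+\rho).
\end{align*}
\end{theorem}
\begin{proof}
The constant path $z_t=z$ costs at most $(\mathcal{B}+M(a+\rho))\|z\|^2$. By Lemma~\ref{lem:dfp}, this proves the upper bound.

For the lower bound, take any path to $z$ and put $R=\max_t|u_t^Tz_t|/\sqrt a$. Since $P_tv_t=0$, we have $P_tz_t=P_tz_{t-1}$, that is,
\[
z_t=P_tz_{t-1}+(u_t^Tz_t)v_t .
\]
Hence $\|z_t\|\le(1+\omega)\|z_{t-1}\|+\omega R$. So $\|z_t\|+R$ grows by a factor of at most $1+\omega$ per step, and
\[
\|z\|\le(1+\omega)^M(\|z_0\|+R).
\]
By \eqref{eq:cost} and the Cauchy-Schwarz inequality,
\begin{align*}
E&\ge\rho\|z\|^2+\beta\|z_0\|^2+aR^2\\
&\ge\rho\|z\|^2+\frac{(\|z_0\|+R)^2}{1/\beta+1/a}\ \ge\ M_1\|z\|^2 .\qedhere
\end{align*}
\end{proof}

\section{Hessian Inverse Approximation by Damped Limited-memory BFGS}\label{sec:bfgs}
The second method of \cite{part2} has the same cost \eqref{eq:cost}, evaluated on a prescribed path.

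\subsection{The BFGS Construction}
Here $\rho=0$, so that $\hat s^p=s^p$. The damping \eqref{eq:damp}--\eqref{eq:theta} and the window of $m$ pairs are as before. In particular, Lemma~\ref{lem:damp} and \eqref{eq:P} apply. The node starts from $H^{(0)}=hI_d$, now with
\[
h=\min\Big\{\max\Big\{\frac{(s^k)^Ty^k}{\|y^k\|^2},\beta\Big\},\mathcal{B}\Big\}.
\]
For $t=1,\ldots,m$, it computes
\begin{align}
H^{(t)}&=\Big(I_d-\frac{\hat s_t\hat y_t^T}{\hat s_t^T\hat y_t}\Big)H^{(t-1)}\Big(I_d-\frac{\hat y_t\hat s_t^T}{\hat s_t^T\hat y_t}\Big)+\frac{\hat s_t\hat s_t^T}{\hat s_t^T\hat y_t}\notag\\
&=P_t^TH^{(t-1)}P_t+u_tu_t^T,\label{eq:bfgs}
\end{align}
and it outputs $H^{k+1}=H^{(m)}$. In practice, this matrix is applied to $g^{k+1}$ by the two-loop recursion \cite{nocedal1980} and is never stored.

\subsection{Eigenvalue Bounds for the BFGS Matrices}
No further lemma is needed for \cite[Theorem 2]{part2}.

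\begin{theorem}\label{thm:bfgs}
Every matrix $H_i^k$ output by the damped limited-memory BFGS satisfies $M_1I_d\preceq H_i^k\preceq M_2I_d$, where
\begin{align*}
M_1&=\Big(\frac1\beta+\frac{M\omega^2}{4(\mathcal{B}+\epsilon)}\Big)^{-1},\\
M_2&=(1+\omega)^{2M}\Big(\mathcal{B}+\frac1{\tilde L(\omega+2)}\Big).
\end{align*}
\end{theorem}
\begin{proof}
Define a path to $z$ by $z_m=z$ and
\begin{equation}\label{eq:path}
z_{t-1}=P_tz_t=z_t-(u_t^Tz_t)v_t .
\end{equation}
By \eqref{eq:bfgs}, $z_t^TH^{(t)}z_t=z_{t-1}^TH^{(t-1)}z_{t-1}+(u_t^Tz_t)^2$. Hence $z^TH^{(m)}z$ is the cost $E$ of this path.

Summing \eqref{eq:path} gives $z=z_0+\sum_t(u_t^Tz_t)v_t$. The triangle and Cauchy-Schwarz inequalities now give the lower bound:
\[
\|z\|^2\le\Big(\frac1h+\sum_{t=1}^m\|v_t\|^2\Big)E
\le\Big(\frac1\beta+\frac{M\omega^2}a\Big)E .
\]

For the upper bound, \eqref{eq:P} gives $\|z_t\|\le(1+\omega)^{m-t}\|z\|$, so
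\begin{align*}
E&\le\Big(\mathcal{B}(1+\omega)^{2m}+a\sum_{j=0}^{m-1}(1+\omega)^{2j}\Big)\|z\|^2\\
&\le(1+\omega)^{2M}\Big(\mathcal{B}+\frac a{\omega(\omega+2)}\Big)\|z\|^2 .
\end{align*}
This is at most $M_2\|z\|^2$ because $\omega\ge a\tilde L$.
\end{proof}

\begin{remark}
We add four comments, none of which is needed for the proofs.
\begin{enumerate}
\item The matrices $H_i^0$ are not outputs of either construction. Once they are chosen in the same range, Theorems~\ref{thm:dfp} and \ref{thm:bfgs} give Assumption~\ref{asm}. The cases $\rho=0$ and $\epsilon=0$ are included.

\item The proofs of \cite[Lemmas 1 and 2]{part2} evaluate $\hat s^T\hat y$ as though $\theta=\tilde\theta$. The affine interpolation in Lemma~\ref{lem:damp} also covers the case $\theta<\tilde\theta$.

\item For $z=g^{k+1}$, the path \eqref{eq:path} is the sequence of vectors computed by the first loop of the two-loop recursion.

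\item Paths also show that exponential dependence on $M$ is unavoidable when the input pairs are arbitrary. Take $d=2$, $\beta=\mathcal{B}=1$, $\rho=0$, $\tau>1$, and $\tilde L=\sqrt{1+\tau^2}$. Let $u_0,u_1,\ldots$ alternate between the two coordinate vectors, and let the $t$-th input pair be $(u_t,v_t)$ with $v_t=u_t+\tau u_{t-1}$. Damping and rescaling leave these pairs unchanged. The path $z_t=(-\tau)^tu_{t+1}$ has cost $1$, so the DFP matrix has an eigenvalue at most $\tau^{-2m}$. Since $P_tu_t=-\tau u_{t-1}$, the path \eqref{eq:path} to $u_m$ has $\|z_0\|=\tau^m$, so the BFGS matrix has an eigenvalue at least $\tau^{2m}$. We do not claim that these pairs occur in a run of \eqref{eq:framework}.
\end{enumerate}
\end{remark}

\section{Conclusions}
We have proved both eigenvalue theorems of \cite{part2}, with their original constants, from the single cost \eqref{eq:cost}. DFP minimizes this cost over all paths to a vector, while BFGS follows one path. Each upper bound is the cost of an explicit path, and each lower bound is one application of the Cauchy-Schwarz inequality. The algorithms are unchanged, and we refer to \cite{part2} for their numerical performance on \eqref{eq:problem}.

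\begin{thebibliography}{99}

\bibitem{part1}
J.~Zhang, H.~Liu, A.~M.-C. So, and Q.~Ling, ``Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part I,'' arXiv:2201.07699, 2022.

\bibitem{part2}
J.~Zhang, H.~Liu, A.~M.-C. So, and Q.~Ling, ``Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part II,'' arXiv:2201.07733, 2022.

\bibitem{liu1989}
D.~C. Liu and J.~Nocedal, ``On the limited memory BFGS method for large scale optimization,'' \emph{Math. Program.}, vol.~45, pp.~503--528, 1989.

\bibitem{moritz2016}
P.~Moritz, R.~Nishihara, and M.~I. Jordan, ``A linearly-convergent stochastic L-BFGS algorithm,'' in \emph{Proc. AISTATS}, 2016. arXiv:1508.02087.

\bibitem{li2026}
D.~Li, ``Two-sided L-BFGS: Safeguarded quasi-Newton optimization with convergence rates for ill-conditioned problems,'' arXiv:2612.36017, 2026.

\bibitem{lotfi2020}
S.~Lotfi, T.~Bonniot de Ruisselet, D.~Orban, and A.~Lodi, ``Stochastic damped L-BFGS with controlled norm of the Hessian approximation,'' arXiv:2012.05783, 2020.

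\bibitem{gower2016}
R.~M. Gower, D.~Goldfarb, and P.~Richt\'arik, ``Stochastic block BFGS: Squeezing more curvature out of data,'' in \emph{Proc. ICML}, 2016. arXiv:1603.09649.

\bibitem{wang2017}
X.~Wang, S.~Ma, D.~Goldfarb, and W.~Liu, ``Stochastic quasi-Newton methods for nonconvex stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~2, pp.~927--956, 2017.

\bibitem{mannel2024}
F.~Mannel, H.~O. Aggrawal, and J.~Modersitzki, ``A structured L-BFGS method and its application to inverse problems,'' arXiv:2310.07296, version of March 2024.

\bibitem{zhao2026}
W.~Zhao, ``A diagonally modified L-BFGS method for finite minimax problems,'' arXiv:2608.29300, 2026.

\bibitem{fletcher1963}
R.~Fletcher and M.~J.~D. Powell, ``A rapidly convergent descent method for minimization,'' \emph{Comput. J.}, vol.~6, no.~2, pp.~163--168, 1963.

\bibitem{nocedal2006}
J.~Nocedal and S.~J. Wright, \emph{Numerical Optimization}, 2nd~ed. Springer, 2006.

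\bibitem{nocedal1980}
J.~Nocedal, ``Updating quasi-Newton matrices with limited storage,'' \emph{Math. Comp.}, vol.~35, no.~151, pp.~773--782, 1980.

\bibitem{vlcek2009}
J.~Vl\v{c}ek and L.~Luk\v{s}an, ``Generalizations of the limited-memory BFGS method based on quasi-product form of update,'' Institute of Computer Science AS CR, Prague, Report V-1060, 2009.

\bibitem{mitter1979}
S.~K. Mitter and P.~Toldalagi, ``Variable metric methods and filtering theory,'' in \emph{International Symposium on Systems Optimization and Analysis}. Springer, 1979.

\bibitem{powell1978}
M.~J.~D. Powell, ``Algorithms for nonlinear constraints that use Lagrangian functions,'' \emph{Math. Program.}, vol.~14, pp.~224--248, 1978.

\end{thebibliography}

\end{document}
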